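# The Memory–Regret Tradeoff of Online Stochastic Shortest Path with Convex Criteria and Unknown Transition Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic loop-free MDPs with an unknown transition function. The loss of an episode has two adversarial parts: a linear loss seen through bandit feedback, and a convex Lipschitz function of the state-action occupancy measure that is revealed after the episode. For learners that keep $M$ bits between episodes, we show that the minimax expected regret is
$$\tilde\Theta\Big(\sqrt{|X||A|T\,\big(1+|X|^2/M\big)}\Big),$$
where $X$ is the state space, $A$ is the action space and $T$ is the number of episodes. This holds for every fixed episode length $L\ge4$, provided that $|A|\ge2$, $|X|\ge 2L$, $T\ge(|X||A|)^8$ and $M$ exceeds $|X||A|$ by a polylogarithmic factor. The upper bound holds for all $L$ and $T$, with an extra factor $L^3$, and needs no reachability assumption.

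## 1 Introduction

The UC-O-REPS algorithm of Rosenberg and Mansour [1] learns an adversarial MDP with an unknown transition function and a convex performance criterion. Its regret is $\tilde O(L|X|\sqrt{|A|T})$. In [2], the starting point of this paper, the same authors adapt it to linear losses with bandit feedback. These algorithms keep a counter for every triple $(x,a,x')$.

One job of the counters is to tell the learner the occupancy measure of its own policy. In [2] this measure supplies the importance weights. In [1] it is the point at which the criterion is linearized. For linear losses the counters have recently been shown to be unnecessary [3]. For convex criteria, we ask how much of the transition function a learner has to remember.

We determine the answer in $|X|,|A|,T$ and $M$, under the conditions in the abstract and up to logarithmic factors. Three consequences follow.

- With memory of the order of a $Q$-table, $M=\tilde\Theta(|X||A|)$, the minimax regret is $\sqrt{|X|(|X|+|A|)T}$. For fixed $L$, this already improves on UC-O-REPS by a factor $\sqrt{\min\{|X|,|A|\}}$.
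- With unlimited memory the minimax regret is $\sqrt{|X||A|T}$, as for linear losses. So $Q$-table memory is enough for optimal regret exactly when $|A|\gtrsim|X|$.
- When $|A|\le|X|$, optimal regret takes $|X|^2$ bits. This is more than a $Q$-table, but less than the transition function by a factor $|A|$.

The algorithm regularizes its policy toward all earlier policies. Movement at any time scale then earns negative regret, which pays for tracking the occupancy measure with a few sums of transition rows. The lower bound shows that such sums are fragile. Once a few random state-action pairs become costly, a small memory of any form says almost nothing about the combined effect of the other pairs beyond what fresh samples reveal.

### 1.1 Related work

For linear losses, Jin et al. [4] obtained $\tilde O(L|X|\sqrt{|A|T})$ regret without the reachability assumption of [2]. The optimal dependence on $|X|$ was reached in [5], and the minimax rate in [6, 7]. Levy et al. [3] obtain $\mathrm{poly}(L)\sqrt{|X||A|T}$, up to logarithms, with $O(|X||A|)$ words of memory. These results do not cover convex criteria, whose subgradient is needed at an unknown point. For such criteria, the best bound we know of in the literature is that of [1], which also allows dependence on triples. Moreno et al. [8] give closed-form updates with a larger power of $|X|$. Both algorithms store a transition estimate.

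Defining model-free learning by its space complexity goes back to [9, 10]. Sun et al. [11] separate model-free from model-based learning under function approximation, by restricting what the learner observes. We restrict only memory, as do the lower bounds for parity learning [12] and convex optimization [13].

We borrow several techniques. Running a learner at each state is due to [14]. Modifying the loss to move a term between the comparator's and the learner's occupancy measures follows [15]. Slowly changing policies replace importance weights in [3, 5], and [3] absorbs the resulting bias with a discount, as we do. Reusing stale observations recalls SAG [16]. Our occupancy estimate is a multilevel Monte Carlo scheme [17]. The proof of Lemma 5.1 is in the spirit of projection arguments for Fisher information [18].

## 2 Problem formulation and main results

The states form layers $X_0=\{x_0\},X_1,\dots,X_L=\{x_L\}$, and $k(x)$ is the layer of $x$. The unknown transition function $P$ moves from each layer to the next. Let $I_k=X_k\times A$ and $I=\bigcup_{k<L}I_k$. For a Markov policy $\pi$, let $q^\pi(x)$ and $q^\pi(x,a)$ be the probabilities of visiting $x$ and $(x,a)$. We view $q^\pi$ as a vector in $\mathbb R^I$.

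In episode $t=0,\dots,T-1$ the learner picks a Markov policy $\pi_t$. The adversary, who may use the history, picks $\ell_t\in[0,1]^I$ and a convex function $f_t:\mathbb R^I\to\mathbb R$ that is $1$-Lipschitz in $\|\cdot\|_1$. A trajectory $U_t$ is then drawn from $\pi_t$ and $P$. We write $\mu_t$ for its law and $q_t=q^{\pi_t}$.

The learner observes $U_t$, the values of $\ell_t$ on $U_t$, and the function $f_t$. It is not told $q_t$ or $f_t(q_t)$. The expected regret is
$$R_T=\mathbb E\max_\pi\sum_t\big[\langle q_t-q^\pi,\ell_t\rangle+f_t(q_t)-f_t(q^\pi)\big].$$

An *$M$-bit learner* carries only a string in $\{0,1\}^M$ from one episode to the next. It knows $t$, $T$ and the layers, may randomize, and has unrestricted computation. The notation $\tilde O$ hides polylogarithmic factors in $|X||A|T$.

**Theorem 2.1.** There is an absolute constant $C_0$ such that, for all $T\ge2$ and all integers $1\le b\le|X|$, some learner with at most $C_0|X|^2|A|(\ln T)^3/b$ bits satisfies
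$$R_T=\tilde O\big(L^3\sqrt{|X|(|A|+b)T}\big)$$
for every transition function and every adversary.

**Theorem 2.2.** There is an absolute constant $c>0$ with the following property. Let $L=4$, $|X|=4n+2$, $|A|\ge2$, $T\ge(|X||A|)^8$ and $|X|\le M\le c|X|^2|A|$. Every $M$-bit learner has
$$R_T\ge c\sqrt{|X|^3|A|T/M}$$
on some instance. In this instance the losses are fixed in advance, $f_t=f$ is one known function, and every policy reaches every state with probability at least $1/|X|$. The bound also holds if all of $\ell_t$ is revealed after episode $t$.

**Corollary 2.3.** Fix $L\ge4$. Let $|A|\ge2$, $|X|\ge2L$, $T\ge(|X||A|)^8$ and $M\ge C_0|X||A|(\ln T)^3$. Over MDPs with at most $|X|$ states, the minimax expected regret of $M$-bit learners is $\tilde\Theta\big(\sqrt{|X||A|T(1+|X|^2/M)}\big)$.

*Proof.* For the upper bound take $b=\lceil C_0|X|^2|A|(\ln T)^3/M\rceil$.

The lower bound $\Omega(\sqrt{|X||A|T})$ is standard. Set $f_t=0$ and move uniformly to one of $n=\lfloor|X|/8\rfloor$ states, each holding an independent hard bandit problem from [19]. For the term involving $M$, apply Theorem 2.2 with this $n$ and append $L-4$ single-state layers. If $M$ is too large for that theorem, the term is $O(\sqrt{|X|T})$ and is already covered. ∎

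## 3 The algorithm

Let $d=|X|(|A|+b)$. The regret is always at most $3LT$, so a fixed policy proves Theorem 2.1 when $T<2^{12}d$. From now on assume $T\ge2^{12}d$.

### 3.1 Policy update

Set $K=\lceil\log_2T\rceil$, $H=2L$, $\eta=1/(L^2\sqrt{dT})$ and $\gamma=4\eta HL=8/\sqrt{dT}$. For $j\ge1$ let
$$w_j=\mathbb 1\{j=1\}+\frac1{2K}\sum_{k=1}^K4^{-k}(1-2^{-k})^{j-1}.$$
Summing the series gives the first fact below. Keeping only the term $k=\lceil\log_2j\rceil$, for $j\ge 2$, gives the second:
$$\sum_jjw_j=\frac32,\qquad w_j\ge\frac1{22Kj^2}\quad(j\le T).\tag1$$

> **Algorithm 1** "Bucketed Bandit PO"
>
> **Parameters:** $X$, $A$, $T$ and group size $b$.
>
> **Initialization:** $Q_0=0$, and $\theta_t=0$ for $t\le0$. For every $t$, $\pi_t(a|x)\propto e^{\theta_t(x,a)}$.
>
> **for** $t=0$ to $T-1$ **do**
>
> 1. compute the estimate $\hat q_t$ of Section 3.2
> 2. set $p_t(x)=\frac1{6\eta H}\sum_jw_j\,\mathrm{KL}(\pi_t(\cdot|x)\,\|\,\pi_{t-j}(\cdot|x))$
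> 3. set $V_t(x)=p_t(x)+\sum_a\pi_t(a|x)Q_t(x,a)$, with $V_t(x_L)=0$
> 4. play $\pi_t$, pick $g_t\in\partial f_t(\hat q_t)$ by a fixed rule, and let $c_t=(\ell_t+g_t+1)/3\in[0,1]^I$
> 5. set $\tilde Q_t(x,a)=c_t(x,a)+V_t(x')$ for each transition $(x,a,x')$ of $U_t$, and $\tilde Q_t=Q_t$ elsewhere
> 6. set $Q_{t+1}=(1-2\gamma)\tilde Q_t$, and define $\theta_{t+1}$ by
> $$\sum_jw_j(\theta_{t+1}-\theta_{t+1-j})=-\eta Q_t.\tag2$$

Lemma B.1 shows that every trajectory probability changes by a factor of at most $e^{\gamma}$ per episode. Ratios $\mu_s(U)/\mu_t(U)$ do not involve $P$, so the learner can compute them from the two policies.

### 3.2 Estimating the occupancy measure

**Dyadic blocks.** For an integer $t\ge2^j$, let
$$t_j=2^j(\lfloor t/2^j\rfloor-1),\qquad \mathcal B_j(t)=\{t_j,\dots,t_j+2^j-1\}.$$
Thus $\mathcal B_j(t)$ is the last complete dyadic block of length $2^j$ before $t$. We have $t_0=t-1$ and $t-t_j<2^{j+1}$. When $t\ge2^{j+1}$, the block determines $t_{j+1}$, which is either $t_j-2^j$ or $t_j-2^{j+1}$.

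**Periods.** Let $\tau=2^J$ be the largest power of two not exceeding $1/(4\gamma)$. Then $\tau=\Theta(\sqrt{dT})$ and $L\le d\le\tau\le T$. There are $N=\lfloor T/\tau\rfloor$ complete periods of length $\tau$. Each begins with $L$ windows of $B=\lfloor\tau/L\rfloor$ episodes, numbered $0,\dots,L-1$.

During period $n$ we compute an estimate $v_n$ of $\bar q_n=q_{n\tau}$. Let $\delta=C(\ln T)/B$ for a sufficiently large absolute constant $C$. Window $0$ gives a rough estimate
$$\tilde q_n(i)=\min\Big\{1,\ \frac1B\sum_{s\text{ in window }0}\frac{\mu_{n\tau}(U_s)}{\mu_s(U_s)}\mathbb 1\{i\in U_s\}\Big\}.$$
Set $v_n(x_0,a)=\pi_{n\tau}(a|x_0)$. Window $k+1$ extends $v_n$ from $I_k$ to $I_{k+1}$, as follows.

**Buckets.** Partition $I_k$ into $\lceil|I_k|/b\rceil$ fixed groups of size at most $b$. For each scale $\epsilon\in\{\frac12,\frac14,\dots\}$ with $\epsilon\ge64\delta$, let
$$z^\epsilon_n(i)=\min\{\epsilon,(v_n(i)-\epsilon)_+\},\qquad\text{so that}\quad0\le v_n(i)-\sum_\epsilon z_n^\epsilon(i)\le128\delta.\tag3$$
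Let $\hat P_n^\epsilon(\cdot|i)$ be the empirical distribution of the first $m_\epsilon=\lceil B\epsilon/32\rceil$ successors of $i$ in the window. Missing samples count as zero. These distributions are never stored, since each sample is added directly to the sums below.

A *bucket* is a group $G$ together with a scale $\epsilon$. Its first epoch starts in period $0$. A new epoch starts in period $n$ if some $i\in G$ has $v_n(i)<\epsilon/4$ and had $v_{n'}(i)>\epsilon$ earlier in the current epoch.

Suppose the epoch containing $n$ began in period $r$. Put $u=n-r+1$ and $j^*=\lfloor\log_2u\rfloor$. On $G$, let
$$\Delta_j=z^\epsilon_{r+u_j}-z^\epsilon_{r+u_{j+1}}\quad(j<j^*),\qquad\Delta_{j^*}=z^\epsilon_r.$$
These vectors sum to $z_n^\epsilon$. The bucket outputs
$$Y_{G,\epsilon}=\sum_{j=0}^{j^*}2^{-j}\sum_{s\in\mathcal B_j(u)}\sum_{i\in G}\Delta_j(i)\hat P^\epsilon_{r+s}(\cdot|i).\tag4$$
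For $(x,a)\in I_{k+1}$, define $v_n(x,a)$ by projecting $\pi_{n\tau}(a|x)\sum_{G,\epsilon}Y_{G,\epsilon}(x)$ onto the interval $\{v\in[0,1]:|\sqrt v-\sqrt{\tilde q_n(x,a)}|\le\sqrt\delta\}$.

**The final estimate.** Set $\hat q_t=0$ for $t<\tau$. For $t\ge\tau$, with $\mathbb 1_U\in\{0,1\}^I$ the indicator of a trajectory, set
$$\hat q_t=v_{\lfloor t/\tau\rfloor-1}+\sum_{j<J}2^{-j}\sum_{s\in\mathcal B_j(t)}\frac{\mu_{t_j}(U_s)-\mu_{t_{j+1}}(U_s)}{\mu_s(U_s)}\,\mathbb 1_{U_s}.\tag5$$

## 4 Regret analysis

We measure the movement of the policies at all time scales by
$$\mathcal E=\sum_{0\le s<t<T}\frac{\mathrm{KL}(\mu_t\|\mu_s)}{(t-s)^2}.$$
It lowers the linear regret and raises the estimation error. The next two lemmas are proved in Appendices C and D.

**Lemma 4.1.** $\displaystyle\ \mathbb E\max_\pi\sum_t\langle q_t-q^\pi,c_t\rangle\le\tilde O(L^3\sqrt{dT})-\frac{L\sqrt{dT}}{264K}\,\mathbb E\mathcal E.$

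**Lemma 4.2.** $\displaystyle\ \mathbb E\sum_t\|\hat q_t-q_t\|_1=\tilde O\big(L^2\sqrt{dT(1+\mathbb E\mathcal E)}\big).$

*Proof of Theorem 2.1.* By convexity and the Lipschitz property,
$$f_t(q_t)-f_t(q^\pi)\le\langle g_t,q_t-q^\pi\rangle+2\|\hat q_t-q_t\|_1.$$
All occupancy measures have total mass $L$, so $\langle q_t-q^\pi,\ell_t+g_t\rangle=3\langle q_t-q^\pi,c_t\rangle$. The two lemmas give
$$R_T\le\tilde O(L^3\sqrt{dT})+\sqrt{dT}\Big(\tilde O(L^2)\sqrt{\mathbb E\mathcal E}-\frac{L}{88K}\mathbb E\mathcal E\Big)=\tilde O(L^3\sqrt{dT}).$$
Appendix A bounds the memory and accounts for rounding. ∎

## 5 The lower bound

The notation of Sections 3 and 4 is not used in this section or in Appendix E.

### 5.1 The construction

Let $A=\{0,1,\dots,|A|-1\}$. The layer $X_1$ has $n$ states, $X_2=[n]\times\{0,1\}$, and $X_3=\{y_1,\dots,y_n\}$. The transitions into $X_1$ and into $X_3$ are uniform.

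Call the $D=n(|A|-1)$ pairs $(x,a)\in I_1$ with $a\ne0$ *rows*. Draw $\vartheta\in[0,1]^{D\times n}$ uniformly. From row $i$, a column $j$ is chosen uniformly. The next state is $(j,1)$ with probability $\frac14+\frac12\vartheta_{ij}$, and $(j,0)$ otherwise. Action $0$ behaves like a row of zeros. Every state is reached with probability at least $1/(4n)$.

Let $\kappa=2^{-12}$ and, with $i$ ranging over the rows,
$$f(q)=\sum_j\Big|\sum_aq((j,1),a)-q(y_j,1)\Big|+\sum_i\Big(q(i)-\frac1D\Big)_++\Big(\sum_i\Big(\frac1D-q(i)\Big)_+-\kappa\Big)_+.$$
This function is nonnegative and convex. It is $1$-Lipschitz in each coordinate, hence in $\|\cdot\|_1$. Its first term asks the learner to reproduce in $X_3$ the distribution it induces on $X_2$. The other terms ask it to use almost all rows equally.

Set
$$m=\lceil M/(\kappa n)\rceil,\qquad\Phi=\lfloor\kappa D/m\rfloor,\qquad T_0=\lfloor T/\Phi\rfloor.$$
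For small enough $c$ we have $M\le\kappa^2nD/2$, and therefore $\Phi\ge\max\{1,\kappa^2nD/(4M)\}$.

There are $\Phi$ phases of length $T_0$. At the start of each phase, $m$ uniformly random open rows are *closed* forever, independently of $\vartheta$. The loss $\ell_t$ is $1$ on closed rows and $0$ elsewhere.

Consider the policy that puts mass $1/D$ on every row that is never closed, uses action $0$ otherwise, and makes the first term of $f$ vanish. It has zero loss in every episode. Hence $R_T=\sum_t\mathbb Er_t$, where $r_t=\langle q_t,\ell_t\rangle+f(q_t)$.

### 5.2 Closing rows makes the memory useless

**Lemma 5.1.** Let $Z$ be a random variable with at most $2^M$ values, arbitrarily dependent on $\vartheta$. Given $(\vartheta,Z)$, attach to each entry $(i,j)$ a total of $N_0\ge1$ *spare* bits and $N$ *main* bits, all independent with law $\mathrm{Bernoulli}(\vartheta_{ij})$. Assume $nDN_0\le NM$.

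Let $\xi_{ij}$ be the sum of the main bits of $(i,j)$ minus $N\vartheta_{ij}$, and let $\xi_i=(\xi_{ij})_j$. For a set $S$ of rows, let $\mathcal G_S$ be generated by $Z$, all spare bits, and the main bits of the rows in $S$. Put
$$a(S)=\mathbb E\Big\|\mathbb E\Big[\sum_{i\in S}\xi_i\,\Big|\,\mathcal G_S\Big]\Big\|_2^2.$$
If $S$ is obtained from a fixed set by deleting $m$ uniformly random rows, then $\mathbb E\,a(S)\le DNM/m$.

The proof is in Appendix E. We apply the lemma with
$$\bar N=\lceil T_0/(nD)\rceil,\qquad\nu=\lceil\bar N/D\rceil,\qquad N_0=3\nu,\qquad N=5\bar N/\kappa.$$
Since $T\ge n^3D^5$ and $\Phi\le D$, we have $\bar N\ge n^2D^3$ and $n^2D^2\le\nu\le\bar N$. Also $nDN_0\le6n\bar N\le NM$.

**Lemma 5.2.** Conditioned on the rows closed in earlier phases, the expected loss of a phase is at least $T_0/(64\sqrt{DN})$.

*Proof.* Suppose not. Then some episode $t$ of the phase satisfies
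$$\mathbb Er_t<\frac1{64\sqrt{DN}}\le\kappa.\tag6$$
Let $Z$ be the memory at the start of the phase, and let $S$ be the set of rows open during the phase. Then $S$ is independent of $(\vartheta,Z)$.

*Generating the phase from bits.* Call the first $\kappa N=5\bar N$ main bits of each entry *visible*, and the other $N'=(1-\kappa)N$ *hidden*. A transition from row $i$ through column $j$ takes the next visible bit of $(i,j)$ if $i\in S$, and the next spare bit otherwise. With probability $1/2$ it replaces that bit by a fair coin. If the supply is exhausted, it draws a fresh $\mathrm{Bernoulli}(\vartheta_{ij})$ bit. This generates the true run without using any hidden bit.

The *truncated run* is the same, except that it uses zeros when a supply is exhausted. Given $S$ and the independent coins, it is $\mathcal G_S$-measurable.

We claim that the two runs differ with probability at most $\kappa$. Let $\rho$ be the total loss of the phase in the true run. By our supposition $\mathbb E\rho\le\kappa n\sqrt{D\bar N/5}$, so Markov's inequality gives $\Pr(\rho>\nu)\le\kappa/2$.

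Let $C_{ij}$ count the uses of entry $(i,j)$, and let $\Lambda_i=\sum_sq_s(i)/n$, summed over the phase. Since $1+(e-1)p\le e^{2p}$, we have $\mathbb Ee^{C_{ij}-2\Lambda_i}\le1$. So all $C_{ij}\le2\Lambda_i+\nu$, except with probability $nDe^{-\nu}$. This is at most $\kappa/2$ because $D\ge1/\kappa$.

Finally, $\Lambda_i\le\bar N+\rho$ for open rows and $\Lambda_i\le\rho$ for closed rows. Outside the two exceptional events, the counts are at most $5\bar N$ and $3\nu$ respectively. This proves the claim.

*A small loss predicts the hidden noise.* Define
$$\omega_i=\min\{Dq_t(i),1\}\,\mathbb 1\{i\in S\},\qquad h_j=2D\big(\pi_t(1|y_j)-\tfrac14\big),\qquad e_j=\sum_i\omega_i\vartheta_{ij}-h_j.$$
Both $\omega$ and $h$ are functions of $\pi_t$. The first term of $f(q_t)$ equals $\frac1{2Dn}\sum_j|\sum_iDq_t(i)\vartheta_{ij}-h_j|$. Together with the other terms of $r_t$, this gives
$$\frac1n\sum_j|e_j|\le2Dr_t,\qquad\sum_{i\in S}(1-\omega_i)^2\le D(\kappa+r_t).\tag7$$

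Let $\Sigma'_{ij}$ be the sum of the hidden bits of $(i,j)$, and let $\xi'_{ij}=\Sigma'_{ij}-N'\vartheta_{ij}$. Put
$$G_j=\sum_{i\in S}\xi'_{ij},\qquad\hat G_j=\sum_i\omega_i\Sigma'_{ij}-N'h_j=\sum_i\omega_i\xi'_{ij}+N'e_j.$$
Given $\vartheta$ and $S$, the hidden bits are independent of the true run. By (6) and (7),
$$\frac1n\sum_j\mathbb E|\hat G_j-G_j|\le\tfrac12\sqrt{2\kappa DN}+2DN\,\mathbb Er_t.$$
We also have $\mathbb EG_j^2=|S|N'/6$ and $\mathbb EG_j^4\le(|S|N')^2/4$. Since $|S|\ge(1-\kappa)D$, Hölder's inequality yields
$$\mathbb E|G_j|\ge\frac{(\mathbb EG_j^2)^{3/2}}{(\mathbb EG_j^4)^{1/2}}\ge\frac18\sqrt{DN}.$$

Let $s_j\in\{\pm1\}$ be the sign of $\hat G_j$ computed from the truncated run. If the runs agree, then $s_jG_j\ge|G_j|-2|\hat G_j-G_j|$. By Cauchy–Schwarz, the event that they differ costs at most $2\sqrt{\kappa\,\mathbb EG_j^2}\le\sqrt{\kappa DN}$. Thus
$$\frac1n\sum_j\mathbb Es_jG_j\ge\Big(\frac18-(1+\sqrt2)\sqrt\kappa\Big)\sqrt{DN}-4DN\,\mathbb Er_t.\tag8$$

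*The noise cannot be predicted.* Given $S$ and the coins, the signs $s_j$ are $\mathcal G_S$-measurable. The difference $\sum_{i\in S}\xi_{ij}-G_j$ comes from the visible bits and has second moment at most $\kappa DN/4$. Lemma 5.1 and $m\ge M/(\kappa n)$ give
$$\frac1n\sum_j\mathbb Es_jG_j\le\sqrt{\mathbb E\,a(S)/n}+\tfrac12\sqrt{\kappa DN}\le\tfrac32\sqrt{\kappa DN}.$$
Combining this with (8), we get $4DN\,\mathbb Er_t\ge(\frac18-4\sqrt\kappa)\sqrt{DN}=\frac1{16}\sqrt{DN}$. This contradicts (6). ∎

*Proof of Theorem 2.2.* We have $\Phi T_0\ge T/2$ and $DN\le10T/(\kappa n\Phi)$. Summing Lemma 5.2 over the phases,
$$R_T\ge\frac1{128}\sqrt{\kappa n\Phi T/10}=\Omega\big(\sqrt{n^2DT/M}\big).$$
This holds on average over $\vartheta$ and the closed rows, hence for some fixed choice of them. ∎

## 6 Conclusions and future work

For convex criteria of the state-action occupancy measure, $\sqrt T$ regret needs only $Q$-table memory, up to logarithmic factors. For fixed $L$ and large $T$, additional memory lowers the regret as $M^{-1/2}$ until $M\approx|X|^2$, and then stops helping. We have not determined the optimal dependence on $L$, or the tradeoff for small $T$ or for $M\ll|X||A|$.

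## A efficient implementation of "Bucketed Bandit PO"

**Storage.** The sum in (2) is computed from $K$ moving averages $\bar\theta^k_t=(1-2^{-k})\bar\theta^k_{t-1}+2^{-k}\theta_t$, because
$$\sum_jw_j\theta_{t+1-j}=\theta_t+\frac1{2K}\sum_k2^{-k}\bar\theta^k_t.$$
The penalty $p_t$ is computed from the same averages of $\ln\pi_t$.

In (4) and (5), the coefficients of a block depend only on that block and are known when it starts. For each $j$ we keep two accumulators, for the current block and the last complete one. We also keep the last three values of $z^\epsilon$, or of $\theta$, at block boundaries. Each pair needs a visit counter for the window, and one flag per scale for the epoch rule.

A bucket of layer $k$ has accumulators of dimension $|X_{k+1}|$. In total we store $O(K^2(|X||A|+|X|^2|A|/b))=O(K^2|X|^2|A|/b)$ numbers, each of magnitude polynomial in $T$.

**Rounding.** Round every stored number down to a multiple of $T^{-10}$, and truncate the computed penalty to $[0,1]$. Each number then takes $O(K)$ bits. We check that the analysis changes by $O(1)$.

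- The stored $\theta_t$ defines the policy exactly. The moving averages have error at most $T^{-9}$, and $1/\eta\le T^3$. So (2) holds exactly with $Q_t$ perturbed by $O(T^{-6})$, and the penalty has error $O(T^{-6})$. Lemma B.1 is unaffected because $Q_t\le H-1$.
- Rounding $Q_{t+1}$ down preserves (11) below, and adds at most $T^{-10}$ per episode to (12).
- Each accumulator entry has error at most $T^{-9}$. These errors enter (5) and (14) additively, and (13) has enough slack to absorb them.

## B general claims about policy sequences

**Lemma B.1.** For all $t$ we have $0\le Q_t\le H-1$, $0\le p_t\le1$ and $\|\ln\pi_{t+1}-\ln\pi_t\|_\infty\le4\eta H$. Consequently $e^{-\gamma}\mu_t\le\mu_{t+1}\le e^\gamma\mu_t$, and likewise for $q_t$.

*Proof.* We use induction on $t$. Assume that for all $s\le t$,
$$0\le Q_s(x,a)\le2(L-k(x))-1,\qquad\|\theta_s-\theta_{s-1}\|_\infty\le2\eta H.$$
Then $\|\ln\pi_t-\ln\pi_{t-j}\|_\infty\le4\eta Hj$, so $p_t\le1$ by (1). Hence $V_t(x)\le2(L-k(x))$, and both $\tilde Q_t$ and $Q_{t+1}$ obey the first bound.

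Let $W_i=\sum_{j>i}w_j$. Equation (2) reads $\sum_{i\ge0}W_i(\theta_{t+1-i}-\theta_{t-i})=-\eta Q_t$. Here $W_0\ge1$ and $\sum_{i\ge1}W_i\le\frac12$, so $\|\theta_{t+1}-\theta_t\|_\infty\le\eta H+\frac12\cdot2\eta H$. The last claim follows by multiplying over $L$ layers. ∎

For a sequence $z$ in a Euclidean space, let $\mathrm{QV}(z)$ be the maximum of $\sum_l\|z_{s_{l+1}}-z_{s_l}\|_2^2$ over increasing sequences of indices.

**Lemma B.2.** Every sequence $z_0,z_1,\dots$ of length at most $T$ satisfies
$$\mathrm{QV}(z)\le4K\sum_{s<t}\frac{\|z_t-z_s\|_2^2}{(t-s)^2}.$$

*Proof.* Fix $s<t$, and let $E$ be the sum on the right restricted to pairs in $[s,t]$. Let $F_k$ be the first $\min\{2^k,t-s+1\}$ points of $[s,t]$, and let $\bar z_k$ be the mean of $z$ over $F_k$. Then
$$\bar z_{k+1}-\bar z_k=\frac1{|F_k||F_{k+1}|}\sum_{u\in F_k}\ \sum_{u'\in F_{k+1}\setminus F_k}(z_{u'}-z_u).$$
There are at most $|F_k|^2$ terms, and each has $u'-u\le|F_{k+1}|$. By Cauchy–Schwarz, $\|\bar z_{k+1}-\bar z_k\|_2^2$ is at most the contribution of these pairs to $E$.

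Different values of $k$ use different pairs, so $\|z_s-\bar z_K\|_2^2\le KE$. By symmetry the same holds for $z_t$, and thus $\|z_t-z_s\|_2^2\le4KE$. Non-overlapping intervals share no pair, so we may sum over them. ∎

**Lemma B.3.** For every $j$, $\ \sum_t2^{-j}\|z_{t_j}-z_{t_{j+1}}\|_2^2\le2\,\mathrm{QV}(z)$, where the sum is over those $t$ for which both terms are defined.

*Proof.* The interval $[t_{j+1},t_j]$ depends only on $\lfloor t/2^j\rfloor$, and each value of this quotient occurs at most $2^j$ times. The intervals for even quotients do not overlap, and neither do those for odd quotients. ∎

Squared Hellinger distance is at most KL divergence, and it does not increase under taking marginals. Lemma B.2 therefore gives the following.

**Corollary B.1.** We have $\mathrm{QV}(\sqrt\mu)\le4K\mathcal E$. For each layer, $\sum_G\mathrm{QV}(\sqrt q|_G)\le4K\mathcal E$, where $G$ ranges over the groups of that layer.

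## C proof of Lemma 4.1

Let $\mathbb E_t$ condition on everything determined before $U_t$ is drawn, which includes $c_t$. Put $y_t(i)=c_t(i)+\sum_{x'}P(x'|i)V_t(x')$. Flow conservation gives, for every policy $\pi$,
$$\langle q^\pi,c_t\rangle-V_t(x_0)=\langle q^\pi,y_t-Q_t\rangle-\sum_{x\ne x_L}q^\pi(x)\Big[\langle\pi_t(\cdot|x)-\pi(\cdot|x),Q_t(x,\cdot)\rangle+p_t(x)\Big].\tag9$$

**One state.** Fix $x$ and omit it from the notation. By (2), the vector $\sum_jw_j\ln(\pi_{t+1}/\pi_{t+1-j})+\eta Q_t$ is constant over actions. Its inner product with $\pi_{t+1}-\pi$ is therefore zero, which means
$$\eta\langle\pi_{t+1}-\pi,Q_t\rangle+6\eta Hp_{t+1}=\sum_jw_j\big[\mathrm{KL}(\pi\|\pi_{t+1-j})-\mathrm{KL}(\pi\|\pi_{t+1})\big].$$
Summed over $t$, the $j$-th bracket telescopes to at most $j\ln|A|$. Lemma B.1 gives $\langle\pi_t-\pi_{t+1},Q_t\rangle\le4\eta H^2$, and $p_0=0$. Hence
$$\sum_t\big[\langle\pi_t-\pi,Q_t\rangle+p_t\big]\le\frac{3\ln|A|}{2\eta}+4\eta H^2T.\tag{10}$$

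**One pair.** Fix $i\in I$ and omit it from the notation. Let
$$u_t=(1-\gamma)q_t+\frac\gamma2,\qquad Z_t=\sum_{s<t}(Q_s-y_s)+\frac{Q_t}{u_t}.$$
We have $u_{t+1}\ge e^{-\gamma}u_t$ and $(1-2\gamma)e^\gamma\le1-\gamma$. So $Q_{t+1}/u_{t+1}\le(1-\gamma)\tilde Q_t/u_t$, and
$$Z_{t+1}-Z_t\le Q_t-y_t-\frac{\gamma Q_t}{u_t}+\zeta_t,\qquad\zeta_t=\frac{(1-\gamma)(\tilde Q_t-Q_t)}{u_t}.$$
Since $\mathbb E_t[\tilde Q_t-Q_t]=q_t(y_t-Q_t)$, the right side has conditional mean $-\gamma(Q_t+y_t)/(2u_t)$. Also $|\zeta_t|\le2H/\gamma$. The inequality $(y-Q)^2\le H(y+Q)$ on $[0,H]^2$ gives $\mathbb E_t\zeta_t^2\le H(Q_t+y_t)/u_t$.

As $e^z\le1+z+z^2$ for $z\le1$, the process $\exp(\gamma Z_t/(2H))$ is a supermartingale starting at $1$. Summing over pairs and using Jensen's inequality,
$$\mathbb E\max_i\sum_t(Q_t(i)-y_t(i))\le\frac{2H}\gamma\ln|I|.\tag{11}$$
In the other direction, $q_t(y_t-Q_t)\le\mathbb E_tQ_{t+1}-Q_t+2\gamma H$, and so
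$$\mathbb E\sum_tq_t(i)(y_t(i)-Q_t(i))\le H(1+2\gamma T).\tag{12}$$

**Combining the bounds.** Subtract (9) for $\pi$ from (9) for $\pi_t$, and sum over $t$. By (10)–(12),
$$\mathbb E\Big[\max_\pi\sum_t\langle q_t-q^\pi,c_t\rangle+\sum_{t,x}q_t(x)p_t(x)\Big]\le\frac{3L\ln|A|}{2\eta}+4L\eta H^2T+\frac{2LH}\gamma\ln|I|+|I|H(1+2\gamma T).$$
The right side is $\tilde O(L^3\sqrt{dT})$. By the chain rule, $\sum_xq_t(x)\,\mathrm{KL}(\pi_t(\cdot|x)\|\pi_s(\cdot|x))=\mathrm{KL}(\mu_t\|\mu_s)$. With (1), this shows that
$$\sum_{t,x}q_t(x)p_t(x)\ge\frac{\mathcal E}{264KL\eta}=\frac{L\sqrt{dT}}{264K}\,\mathcal E.\qquad∎$$

## D proof of Lemma 4.2

**The correction in (5).** Each summand of level $j$ has conditional mean $q_{t_j}-q_{t_{j+1}}$. These means telescope to $q_{t-1}-\bar q_{\lfloor t/\tau\rfloor-1}$. The episodes involved are at most $2\tau$ apart, so the conditional second moment of a summand is
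$$L\sum_U\frac{(\mu_{t_j}(U)-\mu_{t_{j+1}}(U))^2}{\mu_s(U)}\le4e^{1/2}L\,\|\sqrt{\mu_{t_j}}-\sqrt{\mu_{t_{j+1}}}\|_2^2.$$
Martingale differences within a block are orthogonal. By Lemma B.3 and Corollary B.1, the squared Euclidean errors of the correction, summed over $t$, have expectation $O(K^3L\,\mathbb E\mathcal E)$. By Cauchy–Schwarz, the expected total $\ell_1$ error of the correction is $\tilde O(\sqrt{LdT\,\mathbb E\mathcal E})$.

Replacing $q_{t-1}$ by $q_t$ costs at most $2L\gamma T$, and the first period costs $L\tau$. Both are $O(L\sqrt{dT})$. It remains to bound $\tau\,\mathbb E\sum_n\|v_n-\bar q_n\|_1$.

**A good event.** We use Freedman's inequality [20] in the following form. A martingale with increments bounded by $2$ and total conditional variance at most $\sigma^2$ deviates by $O(\sigma\sqrt u+u)$ with probability at least $1-2e^{-u}$.

Throughout period $n$ we have $e^{-1/4}\bar q_n\le q_t\le e^{1/4}\bar q_n$. The terms averaged in $\tilde q_n(i)$ lie in $[0,2]$ and have conditional mean $\bar q_n(i)$. For large $C$, a union bound shows that with probability at least $1-T^{-2}$ the following hold for all $n$ and $i$:

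- $|\sqrt{\tilde q_n(i)}-\sqrt{\bar q_n(i)}|\le\sqrt\delta/2$;
- if $\bar q_n(i)\ge4\delta$, then $i$ is visited at least $B\bar q_n(i)/2$ times in each window of period $n$.

Call this event $\Omega$. Its complement contributes at most $1$, because $v_n\in[0,1]^I$. On $\Omega$, each projection interval contains $\bar q_n(i)$, and
$$|\sqrt{v_n(i)}-\sqrt{\bar q_n(i)}|\le2\sqrt\delta.\tag{13}$$

On $\Omega$ no needed sample is missing. Indeed, if $i$ has a nonzero coefficient at scale $\epsilon$ in period $n$, the epoch rule gives $v_n(i)\ge\epsilon/4$. Then (13) gives $\bar q_n(i)\ge\epsilon/16\ge4\delta$, so there are at least $m_\epsilon$ visits.

For the analysis, let the successors of each pair in each window be read from an independent infinite i.i.d. list. Define $\hat P_n^\epsilon$ from the first $m_\epsilon$ items of that list. On $\Omega$ this does not change (4).

Let $\chi_{n,k}$ be the sum of (4) over the buckets of layer $k$, with $\hat P$ replaced by $\hat P-P$. Stochastic matrices do not increase the $\ell_1$ norm, and the projection does not increase the error. By (3), on $\Omega$,
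$$\|(v_n-\bar q_n)|_{I_{k+1}}\|_1\le\|(v_n-\bar q_n)|_{I_k}\|_1+\|\chi_{n,k}\|_1+128\delta|I_k|.\tag{14}$$

**The noise of the buckets.** Fix $k$, $\epsilon$ and $j$. Let $\chi_n$ be the corresponding part of $\chi_{n,k}$, and let
$$\sigma_n^2=\sum_G\frac{\|\Delta_j\|_2^2}{2^jm_\epsilon}.$$
Groups with $j>j^*$ contribute zero.

The epoch starts are random, so first replace them by a fixed vector $(r_G)_G$. All coefficients are then known before their samples are drawn. For $s\in\{\pm1\}^{X_{k+1}}$ and $\lambda>0$, Hoeffding's lemma gives
$$\mathbb E\exp\big(\lambda\langle s,\chi_n\rangle-\lambda^2\sigma_n^2/2\big)\le1.$$
Now take the maximum of the exponent over $s$ and $(r_G)_G$. The positive part of this maximum has expectation at most
$$\Gamma_k=\ln\big(1+2^{|X_{k+1}|}N^{\lceil|I_k|/b\rceil}\big).$$
In particular this covers the true epoch starts. Summing over $n$ and optimizing $\lambda$,
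$$\mathbb E\Big[\mathbb 1_\Omega\sum_n\|\chi_n\|_1\Big]\le\Big(2N\Gamma_k\,\mathbb E\Big[\mathbb 1_\Omega\sum_n\sigma_n^2\Big]\Big)^{1/2}.\tag{15}$$

Write $\mathrm{QV}_G=\mathrm{QV}(\sqrt v|_G)$. We bound the contributions of $G$ to $m_\epsilon\sum_n\sigma_n^2$.

- As a function of $\sqrt{v_n(i)}$, the slice $z_n^\epsilon(i)$ is $\sqrt{8\epsilon}$-Lipschitz. By Lemma B.3, applied within each epoch, the terms with $j<j^*$ contribute at most $16\epsilon\,\mathrm{QV}_G$.
- The terms with $j=j^*$ contribute at most $\|z_r^\epsilon|_G\|_2^2$ for an epoch starting at $r$. This is at most $\epsilon\sum_{i\in G}v_0(i)$ for the first epoch, and at most $b\epsilon^2$ for each later one.
- Each new epoch is caused by a fall of some $\sqrt{v(i)}$ by at least $\sqrt\epsilon/2$. These falls occupy non-overlapping intervals, so there are at most $4\,\mathrm{QV}_G/\epsilon$ later epochs.

On $\Omega$, inequality (13) and Corollary B.1 give
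$$\sum_G\mathrm{QV}_G\le8K\mathcal E+32\delta N|I_k|,\qquad\sum_{i\in I_k}v_0(i)\le2+8\delta|I_k|.$$
Since $\epsilon/m_\epsilon\le32/B$, we conclude that $\sum_n\sigma_n^2=\tilde O\big(\frac bB(1+\mathcal E+\delta N|I_k|)\big)$ on $\Omega$.

**Summing up.** The parameters satisfy
$$\sum_kb\Gamma_k=\tilde O(d),\qquad\frac{\tau^2N}B\le2LT,\qquad\delta N|I|=\tilde O\Big(\frac{LdT}{\tau^2}\Big)=\tilde O(L).$$
Iterate (14) over the layers, and apply (15) to each of the $O(K^2)$ choices of $(\epsilon,j)$. Cauchy–Schwarz over $k$ gives
$$\tau\,\mathbb E\Big[\mathbb 1_\Omega\sum_n\|v_n-\bar q_n\|_1\Big]\le\tilde O\Big(L\sqrt{LT\cdot d\cdot L(1+\mathbb E\mathcal E)}\Big)+128LT\delta|I|.$$
The last term is $\tilde O(L^2dT/\tau)=\tilde O(L^2\sqrt{dT})$. ∎

## E proof of Lemma 5.1

Write $\zeta_{i,S}=\mathbb E[\xi_i|\mathcal G_S]$ and $\zeta_S=\sum_{i\in S}\zeta_{i,S}$.

**The rows separately.** We first show that
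$$\sum_{i\in S}\mathbb E\|\zeta_{i,S}\|_2^2\le NM.\tag{16}$$
By Jensen's inequality we may take $S$ to contain all rows. Let $\mathcal D$ be the collection of all bits, and let $\bar\vartheta=\mathbb E[\vartheta|\mathcal D]$. Then
$$\mathbb E[\xi|Z,\mathcal D]=\mathbb E[\xi|\mathcal D]-N\big(\mathbb E[\vartheta|Z,\mathcal D]-\bar\vartheta\big),$$
and the two terms are orthogonal.

For the first term, let $\xi^0_{ij}$ be the centered sum of the spare bits. The formula for the posterior mean under a uniform prior gives
$$\mathbb E[\xi_{ij}|\mathcal D]=\frac{(N_0+2)\xi_{ij}-N\xi^0_{ij}+N(2\vartheta_{ij}-1)}{N+N_0+2}.$$
Its second moment is $\frac{N(N_0+2)}{6(N+N_0+2)}\le N_0/2$. Over all entries, the first term contributes at most $nDN_0/2\le NM/2$.

For the second term, we use that a $\mathrm{Beta}(\alpha,\beta)$ variable is sub-Gaussian with variance proxy $1/(4(\alpha+\beta+1))$ [21]. Given $\mathcal D$, the entries of $\vartheta$ are independent Beta variables with $\alpha+\beta\ge N$. So for every value $z$ and every matrix $\lambda$, Jensen's inequality gives
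$$\Pr(Z=z|\mathcal D)\,\exp\big\langle\lambda,\mathbb E[\vartheta|Z=z,\mathcal D]-\bar\vartheta\big\rangle\le e^{\|\lambda\|_2^2/(8N)}.$$
Optimizing $\lambda$ yields $2N\|\mathbb E[\vartheta|Z=z,\mathcal D]-\bar\vartheta\|_2^2\le-\ln\Pr(Z=z|\mathcal D)$. The conditional entropy of $Z$ is at most $M\ln2$, so the second term also contributes at most $NM/2$. This proves (16).

**Deleting rows.** If $i\notin S$, then $\xi_i$ has mean zero given $\vartheta$ and $\mathcal G_S$. Hence $\zeta_S$ is the conditional expectation, given $\mathcal G_S$, of the sum of $\xi_i$ over all rows. For $i\in S$ it follows that
$$\mathbb E\|\zeta_S-\zeta_{S\setminus i}\|_2^2=a(S)-a(S\setminus i),\qquad\mathbb E\langle\zeta_{i,S},\zeta_{S\setminus i}\rangle=\mathbb E\langle\xi_i,\zeta_{S\setminus i}\rangle=0.$$
By Cauchy–Schwarz and (16),
$$a(S)=\sum_{i\in S}\mathbb E\langle\zeta_{i,S},\zeta_S-\zeta_{S\setminus i}\rangle\le\Big(NM\sum_{i\in S}\big(a(S)-a(S\setminus i)\big)\Big)^{1/2}.$$

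Let $a_l$ be the expectation of $a(S)$ after $l$ random deletions. Squaring and averaging gives $a_l^2\le DNM(a_l-a_{l+1})$. If $a_m>0$, then for all $l<m$,
$$\frac1{a_{l+1}}-\frac1{a_l}\ge\frac{a_l-a_{l+1}}{a_l^2}\ge\frac1{DNM}.$$
Summing over $l$ gives $a_m\le DNM/m$. ∎
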